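# The Price of Connectivity for Fault-Tolerant Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-connected $d$-dominating set ($k$-$d$-CDS) meets two kinds of requirements. The degree conditions ask that each chosen vertex have $k$ chosen neighbors and that each other vertex have $d$. The connectivity condition asks that the chosen vertices induce a $k$-connected graph. This paper asks by what factor the connectivity condition can increase the optimum in a $k$-connected graph, and determines the supremum of this factor for all positive integers $k$ and $d$. It is infinite when $d<k$ and at most 3 when $d\ge k$. It equals 3 when $d=k\ge2$, and it equals $2-1/(k+1)$ when $d\ge 2k+2$. For $d=k$ the bound is made exact: if the degree conditions can be met with $t\ge k+2$ vertices, then there is a $k$-$k$-CDS with at most $3t-2k-4$ vertices, and this is attained for every $k\ge2$ and every such $t$. The key step is to count the vertices that lie in minimum vertex-cuts. For $d\ge k\ge 3$, the same method lowers the known factor for enlarging a connected $d$-dominating set to a $k$-$d$-CDS from $2k-1$ to $k+1$, which is best possible when $d=k$.

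## 1 Introduction

A virtual backbone of a wireless network should keep working when some of its vertices fail. A standard model for such a backbone is the $k$-connected $d$-dominating set. Buchanan et al. (2015) compute minimum ones by integer programming. They begin with only the degree constraints

$$(d-k)x_v+\sum_{j\in N(v)}x_j\ \ge\ d\qquad \forall v\in V, \tag{1}$$

and they add vertex-cut inequalities lazily, whenever an integer solution fails to be $k$-connected.

Their Table 5 solves the problem both with and without the vertex-cut inequalities, in order to compare running times. The optimal values in that table are striking. Over all feasible instances with $k=d\in\{2,3,4\}$, the two optima differ just once, and then by one vertex. This suggests a question: *how much can the lazy constraints raise the optimum?*

One might expect the answer to grow with $k$. A solution of (1) can be disconnected, and the known methods raise its connectivity one unit at a time, paying for each unit. We show that the optimum never more than triples when $d\ge k$, and we find the worst-case ratio for every pair $(k,d)$.

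### 1.1 Notation and terminology

Graphs are finite, simple and undirected, and $k$ and $d$ are positive integers. For $G=(V,E)$ and $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ that have a neighbor in $A$, and let $N[A]=A\cup N(A)$. The symbol $\subset$ denotes proper inclusion. To *join* two sets is to add all edges between them.

A *vertex-cut* is a set of vertices whose removal leaves a disconnected graph, and a *$k$-cut* is a vertex-cut of size $k$. A graph is *$k$-connected* if it has more than $k$ vertices and no vertex-cut of size less than $k$. A set $T$ is *$d$-dominating* if every vertex outside $T$ has at least $d$ neighbors in $T$. A *$k$-$d$-CDS* is a $d$-dominating set that induces a $k$-connected graph, and $\gamma_{k,d}(G)$ is the minimum size of one.

**Definition 1.** *A $k$-total $d$-dominating set ($k$-$d$-TDS) is a $d$-dominating set $T$ in which every vertex has at least $k$ neighbors in $T$. The minimum size of one is $\tau_{k,d}(G)$. The price of connectivity is*

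$$\rho(k,d)=\sup\left\{\frac{\gamma_{k,d}(G)}{\tau_{k,d}(G)}\ :\ G\text{ is $k$-connected}\right\}.$$

The $k$-$d$-TDSs are exactly the 0-1 solutions of (1), and each has at least $k+1$ vertices. The number $\tau_{k,k}$ is the usual $k$-total (or $k$-tuple total) domination number.

We use two known facts.

- **(F1)** Adding a vertex with at least $k$ neighbors to a $k$-connected graph gives a $k$-connected graph. This is the standard expansion lemma.
- **(F2)** If $d\ge k$, then every $k$-$d$-CDS has at least $k$ vertices in every vertex-cut (Buchanan et al. 2015, Lemma 1). In particular, it contains every $k$-cut.

### 1.2 Existing results on the cost of connectivity

For a connected graph, the connected domination number $\gamma_c$ is at most $3\gamma-2$, where $\gamma$ is the domination number (Duchet and Meyniel 1982). It is also at most $2\gamma_t-2$, where $\gamma_t=\tau_{1,1}$ (Favaron and Kratsch 1991). Camby and Schaudt (2014) study the ratio $\gamma_c/\gamma$ under the name that we have borrowed.

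For general $d\ge k$, the closest result that we know is due to Zhang et al. (2018). They enlarge any connected $d$-dominating set $T$ of a $k$-connected graph to a $k$-$d$-CDS with at most $(2k-1)|T|$ vertices. This yields $\rho(k,d)=O(k)$. Nutov (2022) gives approximation algorithms for the weighted version of this enlargement problem, with ratios that also grow with $k$.

Starting from a degree relaxation is a familiar strategy when edges rather than vertices are chosen (Cheriyan and Thurimella 2000, Belgi and Nutov 2026). The uncrossing of minimum vertex-cuts in Lemma 2 below is classical, as is the size comparison in Claim 3 of Section 4; see Mader (1971) and the survey of Kriesell (2011). The count in Lemma 3 is of the kind used by Nutov (2022). Our main new step is to apply the domination condition at a vertex that belongs to only one cut of an uncrossed family. This treats all $k$ levels of connectivity at once.

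### 1.3 Our contributions

In Section 2, we reduce the question to counting the vertices that lie in $k$-cuts, and we organize these cuts into a forest. In Section 3, we determine the price of connectivity.

| Parameters | $\rho(k,d)$ |
|---|---|
| $d<k$ | $\infty$ |
| $d=k=1$ (known) | $2$ |
| $d=k\ge 2$ | $3$ |
| $k+1\le d\le 2k$ | $(4k+2-d)/(k+1)$ |
| $d=2k+1$ | $2-1/(2k+1)$ |
| $d\ge 2k+2$ | $2-1/(k+1)$ |

The upper bounds are constructive. We also replace the factor $2k-1$ of Zhang et al. by $k+1$ for $d\ge k\ge2$, and show that $k+1$ is best possible when $d=k$. In Section 4, we prove that $\gamma_{k,k}\le 3\tau_{k,k}-2k-4$ for $k$-connected graphs with $\tau_{k,k}\ge k+2$. For $k\ge2$, this is attained at every such value of $\tau_{k,k}$.

## 2 Properties of minimum vertex-cuts

Throughout this section, $d\ge k$, the graph $G=(V,E)$ is $k$-connected, and $T$ is a $d$-dominating set.

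**Definition 2.** *A minimal extension of $T$ is a set $S\supseteq T$ such that $G[S]$ is $k$-connected, but $G[S\setminus\{v\}]$ is not $k$-connected for any $v\in S\setminus T$.*

A minimal extension is a $k$-$d$-CDS. One can be found in polynomial time: start with $V$ and delete vertices outside $T$, in any order, as long as $k$-connectivity is preserved.

**Lemma 1.** *Let $S$ be a minimal extension of $T$. If $|S|\ge k+2$, or if $T$ is a $k$-$d$-TDS, then every vertex of $S\setminus T$ lies in a $k$-cut of $G[S]$.*

*Proof.* Let $v\in S\setminus T$. Under either hypothesis, $G[S\setminus\{v\}]$ has more than $k$ vertices, so it has a vertex-cut $C$ with $|C|<k$. Then $C\cup\{v\}$ is a vertex-cut of the $k$-connected graph $G[S]$, and so it has size exactly $k$. □

The set $T$ remains $d$-dominating in $G[S]$, and it remains a $k$-$d$-TDS if it was one in $G$. It therefore suffices to bound, in an arbitrary $k$-connected graph, the size of

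$$U=\{v\in V\setminus T\ :\ v\text{ lies in a $k$-cut}\}.$$

For the rest of this section, assume that $U\neq\emptyset$.

A *separation* is a pair $\{A,\bar A\}$ of disjoint nonempty sets, with no edge between them, that together omit exactly $k$ vertices. The sets $A$ and $\bar A$ are its *sides*, and the omitted vertices form its *cut*. Since $G$ is $k$-connected, the cut equals both $N(A)$ and $N(\bar A)$. Every $k$-cut is the cut of some separation.

Among the families of separations whose cuts cover $U$, choose a family $\mathcal F$ with the fewest members. Subject to that, let it minimize $\sum_{\{A,\bar A\}\in\mathcal F}|A||\bar A|$. From now on, *side* means a side of a member of $\mathcal F$.

By minimality, the cut of each member $\{A,\bar A\}$ contains a vertex of $U$ that lies in the cut of no other member. Fix one such vertex. We call it the *private vertex* of the member and denote it by $p(A)=p(\bar A)$.

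**Lemma 2** (Uncrossing)**.** *Let $A$ and $B$ be sides of different members of $\mathcal F$.*

1. *If $A\cap B\ne\emptyset$ and $\bar A\cap\bar B\neq\emptyset$, then $A\subset B$ or $B\subset A$.*
2. *If $A\subset B$, then $p(A)\in B$ and $p(B)\in\bar A$. Moreover, $B$ is not contained in the cut of any member.*

*Proof.* For part 1, consider the pairs $\{A\cap B,\bar A\cup\bar B\}$ and $\{A\cup B,\bar A\cap\bar B\}$. Each consists of disjoint nonempty sets with no edge between them. The two sets of omitted vertices are thus vertex-cuts. Their sizes sum to $2k$ and their union is $N(A)\cup N(B)$. Hence both pairs are separations, and they can replace $\{A,\bar A\}$ and $\{B,\bar B\}$ in the cover.

If neither of $A,B$ contains the other, then $|A\cap B|<\min\{|A|,|B|\}$, while $|A\cap B|+|A\cup B|=|A|+|B|$. The function $x\mapsto x(|V|-k-x)$ is strictly concave, so the replacement decreases $\sum|A||\bar A|$ without increasing the number of members. This contradicts the choice of $\mathcal F$.

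For part 2, we have $p(A)\in N[A]\subseteq N[B]$ and $p(A)\notin N(B)$, so $p(A)\in B$. Since $\bar B\subset\bar A$, the same argument gives $p(B)\in\bar A$. A cut of a member that contains $B$ would contain $p(A)$, and so would be $N(A)$. But $N(A)$ is disjoint from $A$. □

For a set $X$ and a side $A$, write

$$t(X)=|X\cap T|,\qquad u(A)=u(\bar A)=|N(A)\setminus T|.$$

Then $1\le u(A)\le k$, and $|U|$ is at most the sum of $u$ over the members of $\mathcal F$.

**Lemma 3.** *Every side $A$ satisfies $t(A)\ge1$. If $T$ is a $k$-$d$-TDS, then $t(A)\ge u(A)+1$.*

*Proof.* The cut $N(A)$ contains $k-u(A)<d$ vertices of $T$. Thus any vertex of $A\setminus T$ has a neighbor in $A\cap T$, and so $t(A)\ge1$. If $T$ is a $k$-$d$-TDS, then a vertex of $A\cap T$ has at least $k$ neighbors in $T$, so $k\le (t(A)-1)+(k-u(A))$. □

### 2.1 Rooting the family

Choose a member of $\mathcal F$ as the *root*, and let $r$ be its private vertex. Every other member has exactly one side that does not contain $r$. Let $\mathcal L$ be any collection of these sides. Then $r\in\bar A$ for all $A\in\mathcal L$, so by Lemma 2 any two sets in $\mathcal L$ are disjoint or nested.

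Thus $\mathcal L$ is a forest under inclusion. A set in $\mathcal L$ is a *leaf* if it has no child, and is *inner* otherwise. For $P\in\mathcal L$, let $P^\circ$ be the part of $P$ that lies in no child of $P$, and put $a(P)=t(P^\circ)$. For $\mathcal B\subseteq\mathcal L$, let $a(\mathcal B)$ and $u(\mathcal B)$ denote the sums of $a$ and $u$ over $\mathcal B$.

The sets $P^\circ$ partition $\bigcup\mathcal L$. The vertex $r$ has at least $d$ neighbors in $T$, and none of them lies in $\bigcup\mathcal L$. Hence

$$a(\mathcal L)=t\Big(\bigcup\mathcal L\Big)\le |T|-d. \tag{2}$$

**Lemma 4.** *If $A,B\in\mathcal L$ are disjoint and there is an edge between them, then $A\subseteq N(B)$ or $B\subseteq N(A)$. In particular, they are not both inner.*

*Proof.* The edge rules out $A\subset\bar B$, and the vertex $r$ rules out $\bar B\subset A$. By Lemma 2(1), applied to $A$ and $\bar B$, either $A\cap\bar B=\emptyset$ or $\bar A\cap B=\emptyset$. These give $A\subseteq N(B)$ and $B\subseteq N(A)$, respectively. By Lemma 2(2), an inner set is not contained in the cut of a member. □

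The next lemma is the heart of the argument. It bounds $u(P)$ using only the top two layers of $P$.

**Lemma 5.** *Every inner set $P$ has a set $\mathcal C(P)$ of one or two children such that*

$$u(P)+d-k\ \le\ a(P)+a(\mathcal C(P)). \tag{3}$$

*If $\mathcal C(P)$ has two children, then one of them is a leaf that is contained in the cut of the other.*

*Proof.* Choose a child $B$ of $P$, inner if possible, and let $v=p(B)$. By Lemma 2(2), $v\in P$. If $v\in P^\circ$, let $\mathcal C(P)=\{B\}$.

Otherwise, $v$ lies in another child $A$, and we let $\mathcal C(P)=\{A,B\}$. Since $v$ has a neighbor in $B$, Lemma 4 shows that one of $A,B$ is contained in the cut of the other, and that one is a leaf. Moreover, $A$ is a leaf, because otherwise $B$ would have been chosen inner too.

Since $v$ is private, it has no neighbor in a set $C\in\mathcal L\setminus\{B\}$ unless $v\in C$. In both cases, then, every neighbor of $v$ lies in $N(P)$, in $P^\circ$, or in $C^\circ$ for some $C\in\mathcal C(P)$. As $v\notin T$, at least $d$ of these neighbors are in $T$. Therefore $d\le (k-u(P))+a(P)+a(\mathcal C(P))$. □

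## 3 The price of connectivity

For $d\ge k$, define

$$c=c(k,d)=\max\left\{\frac{2k}{d},\ \frac{3k+1-d}{k+1},\ \frac{k}{k+1}\right\}.$$

Note that $c\le2$. We first solve the numerical problem that arises along a path of the forest.

**Lemma 6.** *Let $d\ge k$. Suppose that $u_0,\dots,u_m\le k$ and $a_0,\dots,a_m\ge0$ satisfy*

$$u_0+1\le a_0\qquad\text{and}\qquad u_i+d-k\le a_{i-1}+a_i\quad(1\le i\le m).$$

*Then $\sum_i u_i\le c\sum_i a_i$.*

*Proof.* Let $\alpha=\min\{1,c\}$ and $\beta=c-\alpha$. Both lie in $[0,1]$. Put $\lambda_i=\alpha$ if $m-i$ is even, and $\lambda_i=\beta$ otherwise. Taking a convex combination of the two upper bounds on each $u_i$ gives

$$u_0\le\lambda_0a_0+\big[k-\lambda_0(k+1)\big],\qquad u_i\le\lambda_i(a_{i-1}+a_i)+\big[k-\lambda_id\big]\quad(i\ge1).$$

When these inequalities are added, each $a_i$ has coefficient at most $c$. It remains to show that the bracketed terms have a nonpositive sum.

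Pair the indices as $\{m,m-1\},\{m-2,m-3\},\dots$. A pair that does not contain $0$ contributes $2k-cd\le0$. If $m$ is even, then $0$ is unpaired and contributes $k-\alpha(k+1)\le0$. If $m$ is odd, then the pair $\{1,0\}$ contributes $2k-\alpha d-\beta(k+1)$. This equals $2k-cd$ when $c\le1$, and equals $3k+1-d-c(k+1)$ when $c>1$. Both are nonpositive. □

**Theorem 1** (Upper bound for $d\ge k$)**.** *Let $d\ge k$, and let $T$ be a $k$-$d$-TDS of a $k$-connected graph. Then at most $c|T|-k$ vertices outside $T$ lie in $k$-cuts. Consequently, every minimal extension of $T$ is a $k$-$d$-CDS with at most $(1+c)|T|-k\le 3|T|-k$ vertices.*

*Proof.* Since $c|T|\ge c(k+1)\ge k$, we may assume that $U\ne\emptyset$. Choose any root, and form $\mathcal L$ from all the other members of $\mathcal F$.

Partition $\mathcal L$ into *blocks* as follows. Each set $\mathcal C(P)$ from Lemma 5 is a block, and each remaining element of $\mathcal L$ is a block by itself. Every block $\mathcal B$ satisfies $u(\mathcal B)\le k$. Indeed, if $\mathcal B=\{A,B\}$ with $A\subseteq N(B)$, then $u(B)\le k-t(A)\le k-u(A)$ by Lemma 3.

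Every leaf $A$ satisfies $u(A)+1\le a(A)$, again by Lemma 3. So a block that consists of leaves satisfies

$$u(\mathcal B)+1\le a(\mathcal B).$$

Any other block contains exactly one inner set $P$, and possibly a leaf. Call $\mathcal C(P)$ its *predecessor*. Adding (3) to the inequality for the leaf, if there is one, gives

$$u(\mathcal B)+d-k\le a(\mathcal B)+a(\mathcal C(P)).$$

Each block is the predecessor of at most one block, and passing to a predecessor moves down the forest. The blocks therefore split into disjoint sequences, each of which satisfies the hypotheses of Lemma 6. Hence $u(\mathcal L)\le c\,a(\mathcal L)$. The root contributes at most $k$ more, so by (2),

$$|U|\le c(|T|-d)+k\le c|T|-k.$$

For a minimal extension $S$, apply this bound in $G[S]$ and use Lemma 1. □

Each of the three terms in the definition of $c$ is needed, as the following construction shows.

**Proposition 1.** *If $d\ge k+1$, then $\rho(k,d)\ge1+c$.*

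*Proof.* Fix $\ell\in\{k+1,d\}$, and let $j=d-\ell$ and $w=\max\{0,k-j\}$. Take a clique $K$ of size $d$ and a subset $J\subset K$ of size $j$. For $i=1,\dots,q$, add a clique $L_i$ of size $\ell$ and independent sets $W_i$, $X_i$, $Y_i$ of sizes $k$, $\ell+k$, $w$, respectively. Join $W_i\cup X_i$ to $L_i\cup J$, and join $Y_i$ to $W_i\cup K$.

The graph is $k$-connected by (F1): start with $K$, and add $Y_i,W_i,L_i,X_i$ in this order. The set $K\cup L_1\cup\dots\cup L_q$ is a $k$-$d$-TDS, so $\tau_{k,d}\le d+q\ell$.

Let $S$ be a $k$-$d$-CDS. If $w>0$, then $Y_i\cup J$ is a $k$-cut, so $Y_i\subseteq S$ by (F2). We claim that $S$ also has at least $\ell+k$ vertices in $L_i\cup W_i\cup X_i$. This is clear if $X_i\subseteq S$. Otherwise, some vertex of $X_i$ is outside $S$. It has exactly $d$ neighbors, so $L_i\subseteq S$. In addition, $S$ has at least $k$ vertices in the vertex-cut $W_i\cup X_i$, which proves the claim.

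Thus $\gamma_{k,d}\ge q(\ell+k+w)$, and letting $q\to\infty$ gives $\rho(k,d)\ge1+(k+w)/\ell$. For $\ell=d$, the fraction is $2k/d$. For $\ell=k+1$, it is $\max\{k,3k+1-d\}/(k+1)$. □

**Proposition 2.** *For all $k\ge2$ and $t\ge k+2$, there is a $k$-connected graph with $\tau_{k,k}\le t$ and $\gamma_{k,k}\ge3t-2k-4$.*

*Proof.* First let $k=2$ and $h=t-4$. If $h=0$, take the 4-cycle, in which every vertex lies in a 2-cut. If $h\ge1$, take two paths $x_0x_1\cdots x_{h+1}$ and $y_1y_2\cdots y_{2h}$. For $1\le i\le h$, make $y_{2i-1}$ adjacent to $x_{i-1}$ and $x_i$, and make $y_{2i}$ adjacent to $x_i$ and $x_{i+1}$. Then add four vertices: $b$ adjacent to $x_0$ and $x_1$; $b'$ adjacent to $x_h$ and $x_{h+1}$; $z$ adjacent to $x_0$ and $b$; and $z'$ adjacent to $x_{h+1}$ and $b'$.

This graph is 2-connected, because it has the Hamiltonian cycle

$$z,\ x_0,\ y_1,\dots,y_{2h},\ x_{h+1},\ z',\ b',\ x_h,\dots,x_1,\ b,\ z.$$

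The set $\{x_0,\dots,x_{h+1},b,b'\}$ is a 2-2-TDS of size $t$. The pairs $\{x_0,b\}$ and $\{x_{h+1},b'\}$ are 2-cuts, and so are $\{x_i,y_{2i-1}\}$ and $\{x_i,y_{2i}\}$ for $1\le i\le h$. Hence $3h+4$ vertices lie in 2-cuts.

For general $k$, let $h=t-k-2$ and join a clique of size $k-2$ to the graph above. The result is $k$-connected. Adding the clique to the 2-2-TDS gives a $k$-$k$-TDS of size $t$, and adding it to a 2-cut gives a $k$-cut. By (F2), $\gamma_{k,k}\ge(3h+4)+(k-2)=3t-2k-4$. □

**Proposition 3.** *If $d<k$, then $\rho(k,d)=\infty$.*

*Proof.* Here $k\ge2$. Take a clique $K$ of size $k-1$, cliques $L_1$ and $L_2$ of size $k$, and a path $v_1\cdots v_q$. Join $K$ to $L_1$, $L_2$ and the path. Join $v_1$ to $L_1$ and $v_q$ to $L_2$. Finally, for $i=1,2$, add a vertex $z_i$ joined to $L_i$.

The graph is $k$-connected by (F1), starting from $K\cup L_1$. The set $K\cup L_1\cup L_2$ is a $k$-$d$-TDS of size $3k-1$. A $k$-$d$-CDS must meet both $L_1\cup\{z_1\}$ and $L_2\cup\{z_2\}$, and it must stay connected when $K$ is removed. So it contains all $q$ vertices of the path. □

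**Theorem 2** (The price of connectivity)**.** *We have $\rho(k,d)=\infty$ if $d<k$, and $\rho(1,1)=2$. In all other cases,*

$$\rho(k,d)=1+\max\left\{\frac{2k}{d},\ \frac{3k+1-d}{k+1},\ \frac{k}{k+1}\right\}.$$

*Proof.* The bound $\gamma_c\le2\gamma_t-2$ gives $\rho(1,1)\le2$, and the path on $4q$ vertices has $\tau_{1,1}=2q$ and $\gamma_{1,1}=4q-2$. The remaining cases follow from Theorem 1 and Propositions 1–3. □

The table in Section 1.3 is obtained by comparing the three terms, using the identity $d(3k+1-d)-2k(k+1)=(d-k-1)(2k-d)$.

### 3.1 The cost of starting from a connected set

Zhang et al. (2018) start from a connected $d$-dominating set rather than a $k$-$d$-TDS. Our method improves their factor $2k-1$ for every $k\ge3$. It also shows that a factor linear in $k$ cannot be avoided from that starting point.

**Proposition 4.** *Let $d\ge k\ge2$, and let $T$ be a connected $d$-dominating set of a $k$-connected graph. Every minimal extension of $T$ has at most $(k+1)|T|$ vertices. Moreover, the supremum of $\gamma_{k,k}/\gamma_{1,k}$ over $k$-connected graphs is $k+1$.*

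*Proof.* Let $S$ be a minimal extension. We may assume that $|S|\ge k+2$ and $S\ne T$. Work in $G[S]$, where $U=S\setminus T$ by Lemma 1. Choose any root, and form $\mathcal L$ from all the other members.

By Lemma 3, both sides of every member meet $T$. Since $T$ is connected, the cut meets $T$ too, so $u\le k-1$ for every member. In particular, each leaf $A$ has $u(A)\le(k-1)a(A)$. Add these inequalities to (3) for all inner sets. Then $a(P)$ is counted at most $k$ times if $P$ is a leaf, and at most twice if $P$ is inner. By (2),

$$|U|\le k(|T|-d)+k-1\le k|T|.$$

For the lower bound, take a clique $K$ of size $k+1$, a subset $J\subset K$ of size $k-1$, and a vertex $g\in J$. For $i=1,\dots,q$, add vertices $x_i,y_i$ and independent sets $W_i,X_i$ of sizes $k-1$ and $k$, respectively. Make $x_i$ adjacent to $g$, join $W_i\cup X_i$ to $J\cup\{x_i\}$, and join $y_i$ to $W_i\cup K$. The graph is $k$-connected by (F1), with the order $K,y_i,W_i,x_i,X_i$. The set $K\cup\{x_1,\dots,x_q\}$ is connected and $k$-dominating.

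Let $S$ be a $k$-$k$-CDS. By (F2), it contains $y_i$, since $J\cup\{y_i\}$ is a $k$-cut. It also has at least $k-1$ vertices in $W_i\cup X_i$, since $W_i\cup X_i\cup\{g\}$ is a vertex-cut. Finally, either $X_i\subseteq S$ or $x_i\in S$, because the vertices of $X_i$ have degree $k$. In both cases $S$ has at least $k+1$ vertices in $\{x_i,y_i\}\cup W_i\cup X_i$. So $\gamma_{k,k}\ge(k+1)q$, while $\gamma_{1,k}\le k+1+q$. □

## 4 The exact bound for $k$-$k$-CDS

In this section, $d=k$. A $k$-$k$-TDS of size $k+1$ is a clique, and so is already a $k$-$k$-CDS. For all larger sizes, we show that the graphs of Proposition 2 are extremal. The proof of Theorem 1 simply charged $k$ for the root. To avoid that loss, we choose the root with care.

**Theorem 3** (Vertices in minimum cuts)**.** *Let $T$ be a $k$-$k$-TDS of a $k$-connected graph, with $|T|\ge k+2$. Then at most $2(|T|-k-2)$ vertices outside $T$ lie in $k$-cuts.*

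*Proof.* Let $s=|T|-k$, and assume that $U\ne\emptyset$. Every side $B$ satisfies $t(B)+t(\bar B)=s+u(B)$. By Lemma 3,

$$u(B)\le s-2\qquad\text{and}\qquad t(B)\le s-1. \tag{4}$$

Say that a side is *absorbed* by a member of $\mathcal F$ if it is contained in the cut of that member and contains its private vertex. If some side is absorbed, let $A$ be an absorbed side of maximum size, and take the member that absorbs it as the root. Otherwise, take any member as the root, and set $A=\emptyset$ and $u(A)=0$.

Let the root be $\{X,Y\}$, with cut $Z$ and private vertex $r$. Form $\mathcal L$ from all members other than the root and, if $A\ne\emptyset$, the member $\{A,\bar A\}$. Since $A\subseteq Z$, no private vertex other than $r$ lies in $A$. Therefore

$$p(P)\notin Z\cup N[A]\qquad\text{for all }P\in\mathcal L. \tag{5}$$

It suffices to prove that

$$u(X)+u(A)+u(\mathcal L)\le2s-4. \tag{6}$$

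Suppose first that $\mathcal L$ has no inner set. Then $u(\mathcal L)\le s-2$. This follows from (4) if $|\mathcal L|\le1$, and from Lemma 3 and (2) otherwise. If $A$ or $\mathcal L$ is empty, then (6) follows from (4). If neither is empty, take $P\in\mathcal L$. By (5), we may assume that $p(P)\in X$, and then $p(P)$ has no neighbor in the disjoint sets $A$ and $Y$. It has at least $k$ neighbors in $T$, so $t(A)+t(Y)\le s$. Lemma 3 gives $u(A)+u(X)\le s-2$, and (6) holds.

Now suppose that $\mathcal L$ has an inner set. Let $P_1,\dots,P_q$ be the maximal sets of $\mathcal L$ that are inner, and let $v_i=p(P_i)$. Let $D$ be the union of the non-maximal sets of $\mathcal L$, so that $D\subseteq P_1\cup\dots\cup P_q$.

*Claim 1: $u(\mathcal L)\le s+t(D)-3$, and $u(\mathcal L)\le s+t(D)-4$ if $q\ge2$.*

By Lemma 5, each inner $P$ satisfies $u(P)\le a(P)+\sum_C a(C)$, where $C$ runs over the children of $P$. Call a set of $\mathcal L$ *low* if it has no inner child; in particular, leaves are low. For a low set, the right-hand side equals $t(P)$, so the inequality holds with slack at least 1 by Lemma 3. Summing over $\mathcal L$ gives

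$$u(\mathcal L)\le a(\mathcal L)+t(D)-(\text{number of low sets}).$$

Recall that $a(\mathcal L)\le s$ by (2). Each $P_i$ contains at least two low sets, namely a minimal inner set and one of its children. This settles the case $q\ge2$. If $q=1$ and $\mathcal L$ has another maximal set, then that set is a third low set. If $P_1$ is the only maximal set, then $a(\mathcal L)=t(P_1)\le s-1$ by (4).

*Claim 2: $A\cap D=\emptyset$, and no $v_i$ has a neighbor in $A\cup D$.*

Let $C\in\mathcal L$ have parent $P$, and suppose that $A$ meets $C$. By (5) and Lemma 2(2), $p(P)\in\bar A\cap\bar C$. So $A\subset C$ or $C\subset A$, by Lemma 2(1). The first is impossible because $r\in A\setminus C$. The second is impossible by Lemma 2(2), because $A\subseteq Z$. Hence $A\cap D=\emptyset$.

By (5), $v_i$ has no neighbor in $A$. If it had a neighbor in a non-maximal set $C$, then $v_i\in C$, since $v_i$ is private. Then $v_i\in P_j$ for some $j\ne i$. There would be an edge between the disjoint inner sets $P_i$ and $P_j$, contrary to Lemma 4.

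*Claim 3: if a side of the root meets $D$, then it contains some $v_i$.*

Suppose that $Y$ meets $D$. Then it meets $P=P_i$ for some $i$. If $P\subset Y$, then $v_i\in Y$ by Lemma 2(2), so assume otherwise. We cannot have $P\subset X$, since $P$ meets $Y$. Neither $X$ nor $Y$ is contained in $P$, since Lemma 2(2) would then put $r$ in $P$.

Lemma 2(1), applied to $Y$ and $P$, now gives $X\cap\bar P=\emptyset$. Applied to $X$ and $P$, it gives $Y\cap\bar P=\emptyset$ or $X\cap P=\emptyset$. Hence $\bar P\subseteq Z$ or $X\subseteq N(P)$.

Suppose that $\bar P\subseteq Z$. Since $r\in\bar P$, the side $\bar P$ is absorbed, and so $A\ne\emptyset$. We have $r\in A\cap\bar P$, and $p(C)\in\bar A\cap P$ for any child $C$ of $P$. By Lemma 2(1), one of $A$ and $\bar P$ properly contains the other. Both lie in $Z$, which contradicts Lemma 2(2).

Thus $X\subseteq N(P)$. Suppose that $v_i\in X$. Then $X$ is absorbed, so $A\ne\emptyset$, and $v_i\in X\cap\bar A$ by (5). The set $N(X\cap\bar A)$ is a vertex-cut, as it separates $X\cap\bar A$ from $A$. It is contained in $(Z\setminus A)\cup(X\cap N(A))$. Hence

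$$k\le (k-|A|)+|X\cap N(A)|.$$

Since $v_i\in X\setminus N(A)$, we get $|X|>|A|$, contrary to the choice of $A$. Therefore $v_i\in Y$, which proves the claim.

To finish, name the sides of the root so that $v_1\in X$. If $Y\cap D=\emptyset$, then $A$, $D$ and $Y$ are pairwise disjoint and contain no neighbor of $v_1$. Thus $t(A)+t(D)+t(Y)\le s$, and Lemma 3 gives

$$u(X)+u(A)\le s-t(D)-1.$$

Adding the first bound of Claim 1 proves (6).

If $Y$ meets $D$, then $Y$ contains some $v_i$ by Claim 3, and so $q\ge2$. By Claim 2, each of $v_1$ and $v_i$ has at least $k$ neighbors in $T\setminus(A\cup D)$. Their common neighbors in $T$ lie in $Z$, so there are at most $k-u(X)$ of them. Hence $|T|-t(A)-t(D)\ge k+u(X)$. Since $u(A)\le t(A)$, we get

$$u(X)+u(A)\le s-t(D).$$

Adding the second bound of Claim 1 proves (6). □

**Corollary 1** (Exact bound for $d=k$)**.** *Every $k$-connected graph with $\tau_{k,k}\ge k+2$ satisfies*

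$$\gamma_{k,k}\le 3\tau_{k,k}-2k-4.$$

*For all $k\ge2$ and $t\ge k+2$, equality holds for some $k$-connected graph with $\tau_{k,k}=t$.*

*Proof.* Let $S$ be a minimal extension of a minimum $k$-$k$-TDS. Apply Theorem 3 in $G[S]$ and use Lemma 1 to get the inequality. The graph of Proposition 2 has $\gamma_{k,k}\ge k+2$, so it cannot have $\tau_{k,k}=k+1$. The inequality then forces $\tau_{k,k}=t$ and $\gamma_{k,k}=3t-2k-4$. □

Theorem 3 also applies to critically $k$-connected graphs, a class studied in its own right (see Kriesell 2011).

**Corollary 2.** *If every vertex of a $k$-connected $n$-vertex graph lies in a $k$-cut, then its $k$-total domination number is at least $(n+2k+4)/3$.*

*Proof.* By (F2), $\gamma_{k,k}=n$. The graph has a $k$-cut, so $n\ge k+2$, and hence $\tau_{k,k}\ne k+1$. Now apply Corollary 1. □

## 5 Conclusion

This paper compares the minimum $k$-$d$-CDS problem with the integer program that keeps only its degree constraints. In $k$-connected graphs, the worst-case ratio of the two optima is finite precisely when $d\ge k$. In that range it is at most 3, and Theorem 2 gives its value. For $d=k\ge2$, the largest possible optimum is determined for every value of the relaxation. The upper bounds hold for every minimal extension, so any solution of the degree constraints can be repaired within these bounds by a simple deletion procedure.

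Three questions remain.

- **Exact bounds for $d>k$.** Theorem 2 gives the best multiplicative constant. We have not determined the largest $\gamma_{k,d}$ for each given value of $\tau_{k,d}$.
- **Unit disk graphs.** The extremal graphs above were not designed to be geometric. What is the price of connectivity when $G$ is a unit disk graph?
- **The extremal graphs.** Which graphs attain equality in Corollary 1?
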